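# How Far Mind Control Reaches over Weakly-Connected Graphs with Informed Receiving Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salami, Ying and Sayed obtained closed-form limiting beliefs for diffusion social learning over weakly-connected graphs when receiving agents cannot tell the senders' states from their own. We study how much of this influence remains when they can. We assume that the receiving agents share a true state and observe independent signals, with positive likelihoods and a strictly prevailing signal. Their expected false beliefs are then bounded above by an explicit deterministic recursion. Our main result is a lower bound by the same recursion, with a different constant, when the self-awareness weight $\gamma$ is small relative to a return parameter of the graph.

As an application, consider one misleading link into a doubly stochastic network of $N$ agents. The total expected false belief in steady state is $O(\sqrt{N/\gamma})$. For small fixed $\gamma$, this order is attained on expanders, and on $d$-dimensional tori the order is $N^{1/3}$ for $d=3$, $\sqrt{N/\log N}$ for $d=4$, and $\sqrt N$ for $d\ge5$. For $d\le2$, with two states and identical likelihoods, the total is bounded.

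## I. Introduction and Related Works

In linear non-Bayesian social learning, each agent applies Bayes' rule to a private signal and averages the result with beliefs reported by its neighbors [2], [3]. Over a strongly-connected network, and under an identifiability condition, all agents learn the true state. Over a weakly-connected network, some agents send information without receiving any, and they can impose their own states on the others.

### A. Total Influence and Its Limits

Salami, Ying and Sayed [1] quantified this "mind-control" effect in two results. The first assumes that no receiving agent can distinguish a sender's state from its own true state. The limiting beliefs then have a closed form determined by the combination weights. In particular, one link from a misleading sender captures an entire connected network.

The second result drops this assumption and lets agents place a weight of at most $\gamma$ on the Bayesian update, as in [4]. The beliefs are then confined to a band around the closed form. The half-width of the band is $\gamma$ times the expected time a random walk needs to reach the senders. For one link into a doubly stochastic network of $N$ agents, the band carries no information once $\gamma\ge1/N$.

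To our knowledge, this band is still the best general estimate for the linear rule with informed receivers. The design results of [5] build on the closed form. The work [6] removes the indistinguishability assumption, but for geometric averaging, under which the receivers' data do not affect the limit. The work [7] analyzes the linear rule through random matrix products, over strongly-connected graphs. The work [8] relates the effect of stubborn agents to hitting probabilities, in a model whose updates are linear in the parameters of the beliefs.

### B. Main Results

We consider receiving agents that share a true state, observe independent signals with positive likelihoods, and could each identify that state alone.

1. We bound the expected false belief of every agent, at every time, from both sides by one deterministic recursion (Theorems 1 and 2). The upper bound holds on every weak graph. The lower bound requires $\gamma^2$ to be small relative to a return parameter of the graph and to the signal strength. On expanders, and on tori of dimension at least three, this requirement does not depend on $N$. An example shows that it is sharp up to a factor of order $\log(2/\gamma)$.
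2. We show that one misleading link into a doubly stochastic network sustains a total false belief of order at most $\min\{N,\sqrt{N/\gamma}\}$. Expanders attain this order for all sufficiently small $\gamma$ (Theorem 3).
3. We find the exact order of this total on tori of dimension $d\ge3$ for small $\gamma$. For $d\le2$, with two states and identical likelihoods, it is bounded for every $\gamma>0$ (Theorem 4).
4. In the interior of a lattice box with one misleading link, the closed form of [1] has relative error $O(\gamma)$ in the mean, uniformly in the size of the box, when $d\ge5$. For $d=3,4$ it is not accurate even to a constant factor (Theorem 5).

### C. Origin of the Methods

The deterministic equation that we obtain is a discrete relative of $\Delta u=u^2$. The critical role of dimension four for that equation, and for critical branching random walks, is classical [12], [13]. So is the test-function method [14] that we use to estimate its solution. What is new here is the proof that the random beliefs follow such an equation.

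Our lower bound starts from the second-moment method for directed polymers [9]. We apply it to a weighted sum over space and time, which avoids any regularity assumption on the graph. For $d\le2$, we use the finite-volume argument of Comets and Vargas [10] and the free-energy results of [10], [11].

*Notation:* Random quantities are in boldface. The symbols $\preceq$ and $\succeq$ compare vectors entrywise, and scalar functions act on vectors entrywise. We write $\mathbb 1$ for the all-ones vector, $e_k$ for a unit vector, $\|\cdot\|$ for the Euclidean norm, and $\|X\|_{\max}$ for the largest entry of a nonnegative matrix. The relation $\asymp$ means equality up to positive constant factors.

## II. Diffusion Learning over Weak Graphs

### A. Network Model

We use the model of [1]. Agent $k$ gives weight $a_{\ell k}$ to agent $\ell$, and the left-stochastic combination matrix has the form

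$$A=\begin{bmatrix}T_{SS}&T_{SR}\\0&T_{RR}\end{bmatrix},\qquad\rho(T_{RR})<1 .$$

The two blocks index the sending and receiving agents. We denote the number of receiving agents by $N$, and set

$$P=T_{RR}^{\mathsf T},\qquad C=(I-P)^{-1}.$$

The state set $\Theta$ and the signal sets are finite. Given deterministic self-awareness weights $\gamma_{k,i}\in[0,1]$, the beliefs evolve as

$$
\begin{aligned}
\boldsymbol\psi_{k,i}(\theta)&=(1-\gamma_{k,i})\boldsymbol\mu_{k,i-1}(\theta)+\gamma_{k,i}\frac{\boldsymbol\mu_{k,i-1}(\theta)L_k(\boldsymbol\xi_{k,i}|\theta)}{\sum_{\theta'}\boldsymbol\mu_{k,i-1}(\theta')L_k(\boldsymbol\xi_{k,i}|\theta')},\\
\boldsymbol\mu_{k,i}(\theta)&=\sum_\ell a_{\ell k}\boldsymbol\psi_{\ell,i}(\theta).
\end{aligned}\tag{1}
$$

Let $\gamma_{\max}$ be the supremum of $\gamma_{k,i}$ over receiving agents and times.

All receiving agents have the same true state $\theta^\circ$, so that $\boldsymbol\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. A sending agent is *truthful* if its true state is $\theta^\circ$, and *misleading* otherwise. We assume that the senders learn their own true states almost surely. Sufficient conditions are given in [1].

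The *false belief* of receiving agent $k$ is $\boldsymbol x_{k,i}=1-\boldsymbol\mu_{k,i}(\theta^\circ)$. With $\hat{\boldsymbol x}_{k,i}=1-\boldsymbol\psi_{k,i}(\theta^\circ)$, we have

$$\boldsymbol x_i=P\hat{\boldsymbol x}_i+\boldsymbol b_i,\qquad \boldsymbol b_{k,i}=\sum_{\ell\text{ sending}}a_{\ell k}\big(1-\boldsymbol\psi_{\ell,i}(\theta^\circ)\big).\tag{2}$$

Here $0\preceq\boldsymbol b_i\preceq\mathbb 1-P\mathbb 1$. Moreover, $\boldsymbol b_i\to b$ almost surely, where $b_k$ is the total weight that agent $k$ gives to misleading senders.

### B. Known Results

In this notation, the closed form of [1, Theorem 2] for the limiting false belief is

$$q=Cb.\tag{3}$$

Without the indistinguishability assumption, [1, Theorem 4] gives the almost-sure band

$$q-\gamma_{\max}C\mathbb 1\preceq\liminf_{i\to\infty}\boldsymbol x_i\preceq\limsup_{i\to\infty}\boldsymbol x_i\preceq q+\gamma_{\max}C\mathbb 1 .\tag{4}$$

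### C. Informed Receiving Agents

The following assumption is in force throughout.

**Assumption.** The signals of the receiving agents are independent over agents and time, and independent of the sending agents. Their priors are deterministic, with $\mu_{k,0}(\theta^\circ)>0$, and their likelihoods are positive. There are constants $\chi,\delta>0$ and signals $\zeta_k^\circ$ such that, for every receiving agent $k$ and every $\theta\ne\theta^\circ$,

$$\sum_\zeta\frac{L_k(\zeta|\theta)^2}{L_k(\zeta|\theta^\circ)}\le1+\chi,\qquad\sum_\zeta\frac{L_k(\zeta|\theta^\circ)^2}{L_k(\zeta|\theta)}\le1+\chi,\tag{5}$$

$$L_k(\zeta_k^\circ|\theta^\circ)-L_k(\zeta_k^\circ|\theta)\ge\delta.\tag{6}$$

Condition (5) names an upper bound on the signal strength. Condition (6) is a strict form of the prevailing-signal condition of [1], [3], imposed against all false states. Our lower bounds do not use (6).

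## III. Two-Sided Bounds on the Beliefs

### A. A Deterministic Comparison

On average, one Bayesian update lowers a small false belief $x$ by an amount of order $x^2$. Small false beliefs are therefore corrected slowly and can travel far. This motivates the function

$$g_\alpha(u)=\frac{u}{1+\alpha u(1-u)},\qquad u\in[0,1],\quad\alpha\ge0 .\tag{7}$$

It satisfies

$$\frac1{g_\alpha(u)}=\frac1u+\alpha(1-u)\quad(u>0),\qquad u-g_\alpha(u)=\alpha u(1-u)g_\alpha(u).\tag{8}$$

In particular, it is an increasing map of $[0,1]$ onto itself. For $c>0$, define

$$\boldsymbol u^{(c)}_0=x_0,\qquad \boldsymbol u^{(c)}_{k,i}=\sum_\ell P_{k\ell}\,g_{c\gamma_{\ell,i}}\big(\boldsymbol u^{(c)}_{\ell,i-1}\big)+\boldsymbol b_{k,i}.\tag{9}$$

This recursion is deterministic once the entire history $\mathcal S$ of the sending agents is given. We also introduce the *return parameter*

$$\kappa=\sum_{t\ge1}\|P^t\|_{\max}.\tag{10}$$

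It bounds the expected number of meetings of two independent random walks before they reach the senders.

**Theorem 1 (Two-Sided Comparison).** *On every weak graph and at every time $i$,*

$$\mathbb E[\boldsymbol x_i\,|\,\mathcal S]\preceq\boldsymbol u_i^{(\delta^2/4)}.\tag{11}$$

*If, in addition,*

$$\chi\,\gamma_{\max}^2\,\kappa\le\tfrac12,\tag{12}$$

*then at every time $i$,*

$$\mathbb E[\boldsymbol x_i\,|\,\mathcal S]\succeq\boldsymbol u_i^{(3\chi)}.\tag{13}$$

*Proof:* See Appendices A and B. ∎

The two bounds differ only in the constant multiplying the self-awareness weights. These constants do not depend on the graph or on the number of states.

### B. Limiting Beliefs

From now on, every receiving agent uses a constant weight $\gamma\in(0,1]$. For $\alpha>0$, let $u(\alpha)$ be the smallest solution in $[0,1]^N$ of

$$u=Pg_\alpha(u)+b.\tag{14}$$

It is the increasing limit of the iterates of (14) started from zero.

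**Theorem 2 (Steady-State Bounds).** *On every weak graph,*

$$\limsup_{i\to\infty}\mathbb E\boldsymbol x_i\preceq u(\delta^2\gamma/4)\preceq q.\tag{15}$$

*Under (12),*

$$\liminf_{i\to\infty}\mathbb E\boldsymbol x_i\succeq u(3\chi\gamma)\succeq q-3\chi\gamma\,Cq^2 .\tag{16}$$

*Proof:* See Appendix C. ∎

Equation (14) thus replaces the closed form (3), to which it reduces at $\alpha=0$. The last bound in (16) replaces $C\mathbb 1$ in (4) by $Cq^2$, which can be much smaller. Unlike (4), our bounds concern expected beliefs.

### C. An Example in Which Condition (12) Fails

Take two states. The signal is a fair coin under $\theta^\circ$, and has probabilities $(1\pm s)/2$ under the other state, where $0<s\le1/2$. Then (5) holds with $\chi=s^2/(1-s^2)\le4s^2/3$.

Arrange the receiving agents in a chain. Agent 1 gives weight $1/2$ to a truthful sender and $1/2$ to a misleading sender, both already certain of their states. Agent $k+1$ gives weight one to agent $k$. Thus $\kappa=N-1$, and (8) gives $u_N(\alpha)\ge1/(2+\alpha\kappa)$.

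Let $\boldsymbol r$ be the likelihood ratio of the false state to the true state. Bayes' rule multiplies the odds $x/(1-x)$ by $\boldsymbol r$, and the odds are convex in $x$. Hence, in any two-state model,

$$\frac{\hat{\boldsymbol x}_{k,i}}{1-\hat{\boldsymbol x}_{k,i}}\le(1-\gamma+\gamma\boldsymbol r_{k,i})\frac{\boldsymbol x_{k,i-1}}{1-\boldsymbol x_{k,i-1}}.\tag{17}$$

Here $\boldsymbol r=1\pm s$, so $\mathbb E\sqrt{1-\gamma+\gamma\boldsymbol r}\le1-\gamma^2s^2/8$. Since $x\le\sqrt{x/(1-x)}$, we obtain

$$\mathbb E\boldsymbol x_{N,i}\le(1-\gamma^2s^2/8)^{\kappa}\le e^{-\chi\gamma^2\kappa/11},\qquad i\ge N.$$

Consequently, for any $K\ge1$, even the weaker bound $\liminf_i\mathbb E\boldsymbol x_i\succeq K^{-1}u(K\chi\gamma)$ fails once $\chi\gamma^2\kappa\ge K'\log(2/\gamma)$, where $K'$ depends only on $K$. As a condition on $\kappa$, (12) is therefore sharp up to a constant when $\gamma=1$, and up to a logarithmic factor in general.

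## IV. The Reach of a Single Misleading Link

Let $M$ be an irreducible doubly stochastic matrix describing how the receiving agents weight one another. One agent, denoted by $\star$, halves these weights and gives the remaining $1/2$ to a misleading sender:

$$P=\big(I-\tfrac12e_\star e_\star^{\mathsf T}\big)M,\qquad b=\tfrac12e_\star.\tag{18}$$

We measure the reach of this link by

$$J_-=\liminf_{i\to\infty}\sum_k\mathbb E\boldsymbol x_{k,i},\qquad J_+=\limsup_{i\to\infty}\sum_k\mathbb E\boldsymbol x_{k,i}.$$

The closed form gives $q=\mathbb 1$, a reach of $N$. The identity $\mathbb 1^{\mathsf T}(I-P)=\frac12e_\star^{\mathsf T}M$ gives $[C\mathbb 1]_\star=N+1$. The other entries of $C\mathbb 1$ are larger, since every walk exits through $\star$. Thus (4) says nothing when $\gamma\ge1/N$.

### A. A Square-Root Law

We say that $M$ has property $H(d,K)$, where $d\ge3$ and $K\ge1$, if

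$$\|M^t\|_{\max}\le K\big(t^{-d/2}+N^{-1}\big)\quad\text{for all }t\ge1,\tag{19}$$

and the walk with transition matrix $M$ reaches $\star$ in expected time at most $KN$ from every agent.

Expanders satisfy $H(5,K)$ with $K$ independent of $N$. Indeed, suppose that $M$ is symmetric and all its eigenvalues but one have modulus at most $1-\epsilon$. Then $|[M^t]_{k\ell}-1/N|\le(1-\epsilon)^t$. The expected hitting time from $k$ equals $N\sum_{t\ge0}([M^t]_{\star\star}-[M^t]_{k\star})$, which is at most $2N/\epsilon$.

**Theorem 3 (Square-Root Law).** *Every network of the form (18) satisfies*

$$J_+\le\min\big\{N,\;3\delta^{-1}\sqrt{N/\gamma}\big\}.$$

*If $M$ has property $H(5,K)$ and $\chi\gamma^2\le1/(48K^2)$, then*

$$J_-\ge c\,\min\big\{N,\;\sqrt{N/\gamma}\big\},$$

*where $c>0$ depends only on $K$ and $\chi$.*

*Proof:* See Appendix D. ∎

For fixed signal parameters, capturing a fixed fraction of the network therefore requires $\gamma=O(1/N)$. Beyond this range, the influence does not become local on expanders. For small fixed $\gamma$, a single link sustains a total false belief of order $\sqrt N$, although every agent receives informative data at every step.

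### B. The Role of Dimension

Now let the receiving agents form the torus $(\mathbb Z/n\mathbb Z)^d$, so that $N=n^d$, and let $M$ give weight $1/(2d)$ to each lattice neighbor.

**Theorem 4 (Reach on Tori).** *Fix $d$ and $\gamma\in(0,1]$, and let $n\to\infty$.*

*(a) For each $d\ge3$ there is $c_d>0$ such that, if $\chi\gamma^2\le c_d$, then*

$$J_-\asymp J_+\asymp\begin{cases}N^{1/3},&d=3,\\[2pt]\sqrt{N/\log N},&d=4,\\[2pt]\sqrt N,&d\ge5.\end{cases}$$

*The implied constants depend only on $d,\gamma,\chi,\delta$. The upper bounds hold for every $\gamma\in(0,1]$.*

*(b) Suppose that there are two states and that all receiving agents have the same fixed likelihoods. Let $\boldsymbol r$ be the likelihood ratio of the false state to the true state. If $d\le2$, or if $\mathbb E\sqrt{1-\gamma+\gamma\boldsymbol r}<1/\sqrt{2d}$, then $J_+=O(1)$.*

*Proof:* See Appendix E. ∎

Consider a two-state model with $d\ge3$ and signals strong enough that $\mathbb E\sqrt{\boldsymbol r}<1/\sqrt{2d}$. The reach then grows polynomially in $N$ for small $\gamma>0$, and is bounded for $\gamma$ near one. Some restriction on $\gamma$ in part (a) is therefore necessary.

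### C. Range of Validity of the Closed Form

Finally, place the receiving agents in the box $\{-n,\dots,n\}^d$. Each gives weight $1/(2d)$ to each lattice neighbor, and neighbors outside the box are truthful senders. The agent at the origin halves its weights and gives $1/2$ to a misleading sender.

**Theorem 5 (Accuracy of the Closed Form).** *For $d\ge5$ there are $c_d,K_d>0$ such that, if $\chi\gamma^2\le c_d$, then for all $n$ and all $\|k\|\le n/2$,*

$$(1-K_d\chi\gamma)\,q_k\le\liminf_{i\to\infty}\mathbb E\boldsymbol x_{k,i}\le\limsup_{i\to\infty}\mathbb E\boldsymbol x_{k,i}\le q_k .$$

*For $d=3,4$ and any fixed $\gamma,\delta>0$,*

$$\lim_{n\to\infty}\ \min_{\|k\|\le n/2}\ \limsup_{i\to\infty}\frac{\mathbb E\boldsymbol x_{k,i}}{q_k}=0 .$$

*Proof:* See Appendix F. ∎

In this example, the width of the band (4) grows like $\gamma n^2$. For $d\ge5$, the error in the mean is instead a fraction $O(\gamma)$ of $q_k$, even where $q_k$ is very small.

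## V. Conclusion

For informed receiving agents, and under condition (12), the nonlinear equation (14) describes the expected false beliefs up to a constant factor in the self-awareness weight. It yields the exact order of the reach of one misleading link on expanders and on tori of dimension at least three, for small $\gamma$. We have not determined how the false belief is divided among several false states, or located the transition between the two parts of Theorem 4.

## Appendix A: Proof of the Upper Bound in Theorem 1

In Appendices A and B we condition on $\mathcal S$. The vectors $b_i$ are then deterministic, and each belief takes finitely many values.

Consider one update by agent $k$ at time $i$. Write $x=\boldsymbol x_{k,i-1}$ and $\gamma=\gamma_{k,i}$, and let $\mathbb E'$ denote expectation given all signals before time $i$. Define

$$\boldsymbol r=\boldsymbol r_{k,i}=\sum_{\theta\ne\theta^\circ}\frac{\boldsymbol\mu_{k,i-1}(\theta)}{x}\,\frac{L_k(\boldsymbol\xi_{k,i}|\theta)}{L_k(\boldsymbol\xi_{k,i}|\theta^\circ)},\qquad\boldsymbol w=1-x+x\boldsymbol r,$$

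with $\boldsymbol r=1$ if $x=0$. Then (1) gives

$$\hat{\boldsymbol x}=(1-\gamma)x+\gamma\frac{x\boldsymbol r}{\boldsymbol w},\qquad1-\hat{\boldsymbol x}=(1-x)\Big(1-\gamma+\frac\gamma{\boldsymbol w}\Big).\tag{20}$$

Given the past, the variables $\boldsymbol r_{k,i}$ are independent over $k$. By (5) and convexity,

$$\mathbb E'\boldsymbol r=1,\qquad\mathbb E'\boldsymbol r^2\le1+\chi,\qquad\mathbb E'\boldsymbol r^{-1}\le1+\chi.\tag{21}$$

The quantity $\mathbb E'\sqrt{\boldsymbol w}$ is the Hellinger affinity between $L_k(\cdot|\theta^\circ)$ and the agent's forecast $\sum_\theta\boldsymbol\mu_{k,i-1}(\theta)L_k(\cdot|\theta)$. By (6), their total variation distance is at least $\delta x$. Therefore

$$\mathbb E'\sqrt{\boldsymbol w}\le\sqrt{1-\delta^2x^2}\le1-\delta^2x^2/2.$$

Put $t=(1-x)^{-1/2}$ and $\nu=\gamma\delta^2/2$, and note that $x\ge1-1/t$. By (20) and convexity of $y\mapsto y^{-1/2}$,

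$$\mathbb E'(1-\hat{\boldsymbol x})^{-1/2}\le t\big(1-\gamma+\gamma\mathbb E'\sqrt{\boldsymbol w}\big)\le t\big(1-\nu(1-1/t)^2\big).\tag{22}$$

The right side equals $(1-\nu)t+2\nu-\nu/t$, which is concave in $t$.

For a positive random variable, write $\langle\boldsymbol y\rangle=(\mathbb E\boldsymbol y^{-1/2})^{-2}$, and set $\langle0\rangle=0$. This functional is homogeneous, is superadditive by the reverse Minkowski inequality, and satisfies $\langle\boldsymbol y\rangle\le\mathbb E\boldsymbol y$. Each $1-\boldsymbol x_{k,i}$ is either always positive or identically zero.

Let $h=\langle1-\boldsymbol x_{k,i-1}\rangle$ and $\alpha=\gamma\delta^2/4$. Applying Jensen's inequality to (22) gives

$$\langle1-\hat{\boldsymbol x}_{k,i}\rangle\ge\frac{h}{\big(1-\nu(1-\sqrt h)^2\big)^2}\ge h\big(1+\alpha(1-h)^2\big)\ge1-g_\alpha(1-h).$$

The second step uses $1-\sqrt h\ge(1-h)/2$, and the third uses (8). The case $h=0$ is trivial.

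By (2), $\mathbb 1-\boldsymbol x_i=P(\mathbb 1-\hat{\boldsymbol x}_i)+(\mathbb 1-P\mathbb 1-b_i)$, and the last vector is nonnegative. Superadditivity, monotonicity of $g_\alpha$ and induction on $i$ now give

$$\langle1-\boldsymbol x_{k,i}\rangle\ge1-u^{(\delta^2/4)}_{k,i}.\tag{23}$$

This implies (11). ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

Write $z_j=u_j^{(3\chi)}$. We construct a process $\boldsymbol Z$ with

$$\mathbb E\boldsymbol Z_{k,i}=z_{k,i},\qquad\mathbb E\big[\boldsymbol Z_{k,i}^2/\boldsymbol x_{k,i}\big]\le z_{k,i}.\tag{24}$$

The Cauchy–Schwarz inequality then gives $z_{k,i}^2\le z_{k,i}\,\mathbb E\boldsymbol x_{k,i}$, which proves (13).

**Step 1: The auxiliary process.** Call a pair $(\ell,j)$ *low* if $z_{\ell,j}\le1/3$, and *high* otherwise. This classification is deterministic. Set

$$\beta_{\ell,j}=\chi\gamma_{\ell,j+1},\qquad s_{\ell,j}=\frac1{1+3\beta_{\ell,j}z_{\ell,j}(1-z_{\ell,j})},$$

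$$\boldsymbol\lambda_{\ell,j}=\begin{cases}1-\gamma_{\ell,j+1}+\gamma_{\ell,j+1}\boldsymbol r_{\ell,j+1},&(\ell,j)\text{ low},\\1,&(\ell,j)\text{ high}.\end{cases}$$

Recursion (9) reads $z_{k,j+1}=\sum_\ell P_{k\ell}s_{\ell,j}z_{\ell,j}+b_{k,j+1}$. Define

$$\boldsymbol Z_0=x_0,\qquad\boldsymbol Z_{k,j+1}=\sum_\ell P_{k\ell}s_{\ell,j}\boldsymbol\lambda_{\ell,j}\boldsymbol Z_{\ell,j}+b_{k,j+1}.\tag{25}$$

Each $\boldsymbol\lambda_{\ell,j}$ has mean one given the signals up to time $j$, so $\mathbb E\boldsymbol Z_j=z_j$.

All update factors are positive. Hence $\boldsymbol x_{k,j}$, $\boldsymbol Z_{k,j}$ and $z_{k,j}$ vanish at the same deterministic set of pairs, where we interpret $\boldsymbol Z^2/\boldsymbol x$ as zero. Put

$$V_{k,j}=\mathbb E\boldsymbol Z_{k,j}^2,\qquad\varepsilon_{k,j}=\mathbb E\big[\boldsymbol Z_{k,j}^2/\boldsymbol x_{k,j}\big]-z_{k,j}.$$

Then $\varepsilon_0=0$, and we must prove $\varepsilon_{k,i}\le0$.

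**Step 2: One update.** We use the inequality

$$\frac{(\sum_m y_m)^2}{\sum_m v_m}\le\sum_m\frac{y_m^2}{v_m},\qquad v_m>0.\tag{26}$$

Applying it to (20) and using (21), we obtain, with indices suppressed,

$$\text{low:}\qquad\mathbb E'\frac{\boldsymbol\lambda^2}{\hat{\boldsymbol x}}\le\frac{1-\gamma+\gamma\,\mathbb E'[\boldsymbol r\boldsymbol w]}{x}\le\frac1x+\beta,$$

$$\text{high:}\qquad\mathbb E'\frac{\boldsymbol\lambda^2}{\hat{\boldsymbol x}}\le\frac{1-\gamma+\gamma\,\mathbb E'[\boldsymbol w/\boldsymbol r]}{x}\le\frac{1+\beta}x-\beta.$$

Applying (26) to (2) and (25), and subtracting the recursion for $z$, gives

$$\varepsilon_{k,j+1}\le\sum_\ell P_{k\ell}\left(s_{\ell,j}^2\,\mathbb E\frac{\boldsymbol\lambda_{\ell,j}^2\boldsymbol Z_{\ell,j}^2}{\hat{\boldsymbol x}_{\ell,j+1}}-s_{\ell,j}z_{\ell,j}\right).$$

Note that $sz=s^2[z+3\beta z^2(1-z)]$. At a low pair, $3(1-z)\ge2$, so the term in parentheses is at most

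$$s^2\big[\varepsilon+\beta(V-2z^2)\big].$$

At a high pair, we use $V\ge z^2$ to bound it by

$$s^2\big[(1+\beta)\varepsilon+\beta z(1-z)(1-3z)\big]\le s^2(1+\beta)\varepsilon.$$

Let $\Sigma_j$ be the diagonal matrix with entries $s_{\ell,j}^2$ at low pairs and $s_{\ell,j}^2(1+\beta_{\ell,j})$ at high pairs. Let $\tilde\beta$ equal $\beta$ at low pairs and zero at high pairs. We have shown that

$$\varepsilon_{j+1}\preceq P\Sigma_j(\varepsilon_j+f_j),\qquad f_{\ell,j}=\tilde\beta_{\ell,j}\big(V_{\ell,j}-2z_{\ell,j}^2\big).$$

Fix $k$ and $i$. For $0\le j<i$, define the nonnegative weights

$$\omega_j^{\mathsf T}=e_k^{\mathsf T}(P\Sigma_{i-1})\cdots(P\Sigma_j).$$

Iterating the preceding inequality gives $\varepsilon_{k,i}\le X-2Y$, where

$$X=\sum_{j<i}\sum_\ell\omega_{\ell,j}\tilde\beta_{\ell,j}V_{\ell,j},\qquad Y=\sum_{j<i}\sum_\ell\omega_{\ell,j}\tilde\beta_{\ell,j}z_{\ell,j}^2 .$$

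**Step 3: The weighted second moment.** It remains to prove $X\le2Y$. Let

$$S_j=\mathrm{diag}(s_{\ell,j}),\qquad H_{j,t}=(PS_{j-1})\cdots(PS_t),\qquad\boldsymbol n_{m,t}=(\boldsymbol\lambda_{m,t}-1)\boldsymbol Z_{m,t}.$$

By (25), $\boldsymbol Z_j-z_j=\sum_{t<j}H_{j,t}\boldsymbol n_t$. The variables $\boldsymbol n_{m,t}$ are martingale differences in time and are conditionally independent across agents. They are therefore orthogonal. By (21), $\mathbb E\boldsymbol n_{m,t}^2\le\gamma_{\max}\tilde\beta_{m,t}V_{m,t}$. Hence

$$V_{\ell,j}\le z_{\ell,j}^2+\gamma_{\max}\sum_{t<j}\sum_m[H_{j,t}]_{\ell m}^2\,\tilde\beta_{m,t}V_{m,t}.\tag{27}$$

The entry $[H_{j,t}]_{\ell m}$ is a sum, over paths from $\ell$ to $m$, of the $P$-weight of the path times a product of factors $s$. Cauchy–Schwarz over these paths, together with the entrywise bound $S_j^2\le\Sigma_j$, gives

$$[H_{j,t}]_{\ell m}^2\le[P^{j-t}]_{\ell m}\,\big[(P\Sigma_{j-1})\cdots(P\Sigma_t)\big]_{\ell m}.$$

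The last matrix is exactly the one that maps $\omega_j^{\mathsf T}$ to $\omega_t^{\mathsf T}$. Therefore

$$\sum_\ell\omega_{\ell,j}[H_{j,t}]_{\ell m}^2\le\|P^{j-t}\|_{\max}\;\omega_{m,t}.\tag{28}$$

Multiply (27) by $\omega_{\ell,j}\tilde\beta_{\ell,j}$ and sum over $\ell$ and $j<i$. Using $\tilde\beta_{\ell,j}\le\chi\gamma_{\max}$, then (28), and finally (12), we get

$$X\le Y+\chi\gamma_{\max}^2\kappa X\le Y+X/2.$$

Since $X$ is finite, $X\le2Y$. This proves (24). ∎

## Appendix C: Proof of Theorem 2

Fix $\alpha>0$ and define

$$\bar g(h)=1-g_\alpha(1-h)=h\big[1+\alpha(1-h)g_\alpha(1-h)\big].\tag{29}$$

This function is continuous and increasing, and $h\le\bar g(h)\le(1+\alpha)h$. The bracket is strictly decreasing, so $\bar g(th)>t\bar g(h)$ for $0<t<1$ and $h>0$.

With $\bar b=\mathbb 1-P\mathbb 1-b$, the vector $h^*=\mathbb 1-u(\alpha)$ is the largest fixed point in $[0,1]^N$ of $h\mapsto P\bar g(h)+\bar b$. Monotone iteration shows that, for $h\in[0,1]^N$,

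$$h\preceq P\bar g(h)+\bar b\quad\Longrightarrow\quad h\preceq h^*.\tag{30}$$

**Lemma 1 (Convergence of the Recursion).** *Suppose that all entries of $u_0$ lie in $[0,1)$, that $0\preceq b_i\preceq\mathbb 1-P\mathbb 1$, and that $b_i\to b$. Then $u_i=Pg_\alpha(u_{i-1})+b_i$ converges to $u(\alpha)$.*

*Proof:* Put $h_i=\mathbb 1-u_i$ and $\bar b_i=\mathbb 1-P\mathbb 1-b_i$. The vector $\limsup_ih_i$ satisfies the premise of (30), so it is at most $h^*$.

Choose $i\ge N$ such that $\bar b_j\succeq\bar b/2$ for all $j>i-N$. Then

$$h_i\succeq P^ih_0+\tfrac12\sum_{j<N}P^j\bar b,\qquad h^*\preceq(1+\alpha)^i\Big(P^i\mathbb 1+\sum_{j<i}P^j\bar b\Big).$$

The two right sides have the same support, since $h_0$ is positive and shortest paths have length less than $N$. Thus $h_i\succeq th^*$ for some $t\in(0,1/2]$. This inequality persists at later times because $\bar g(th)\ge t\bar g(h)$.

Let $\underline h=\liminf_ih_i$, and let $t_*>0$ be the largest $t\le1$ with $\underline h\succeq th^*$. We have $\underline h\succeq P\bar g(t_*h^*)+\bar b$. If $t_*<1$, the right side strictly exceeds $t_*h^*$ on the support of $h^*$, which contradicts the choice of $t_*$. Hence $h_i\to h^*$. ∎

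Theorem 1, Lemma 1 and bounded convergence give the first inequalities in (15) and (16). Next, (14) can be written as $u=q-CP(u-g_\alpha(u))$, so $u\preceq q$. By (8), $u-g_\alpha(u)\preceq\alpha q^2$. Since $CP=C-I$, we obtain $u\succeq q-\alpha Cq^2$. ∎

## Appendix D: Proof of Theorem 3

**Upper bound.** Let $\alpha=\delta^2\gamma/4\le1/4$. Iterate (14) from zero and put $h_i=\mathbb 1-u_i$. These vectors are positive and nonincreasing, and $h_i=P\bar g(h_{i-1})$. Concavity of the logarithm and double stochasticity give

$$\sum_k\log h_{k,i}\ge-\log2+\sum_k\log h_{k,i-1}+\sum_k\log\big[1+\alpha u_{k,i-1}g_\alpha(u_{k,i-1})\big].$$

The last sum is therefore at most $\log2$. Use $\log(1+t)\ge t\log2$ on $[0,1]$ and $g_\alpha(u)\ge u/2$, and let $i\to\infty$. This gives

$$\|u(\alpha)\|^2\le2/\alpha.\tag{31}$$

By (15), $J_+\le\sqrt{2N/\alpha}\le3\delta^{-1}\sqrt{N/\gamma}$. The bound $J_+\le N$ is trivial.

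The lower bound needs two lemmas.

**Lemma 2 (Return Parameter).** *For the network (18), property $H(d,K)$ implies $\kappa\le24K^2$.*

*Proof:* Let $\tau=\max_k[C\mathbb 1]_k$, the largest expected lifetime of the walk with kernel $P$. The walk reaches $\star$ in expected time at most $KN$ and is then absorbed with probability $1/2$. Hence $\tau\le KN+1+\tau/2$, and $\tau\le4KN$.

For $t_0=\lceil8KN\rceil$, Markov's inequality gives $P^{t_0}\mathbb 1\preceq\mathbb 1/2$. Thus $\|P^{jt_0+t}\|_{\max}\le2^{-j}\|M^t\|_{\max}$, and

$$\kappa\le2K\sum_{t=1}^{t_0}\big(t^{-3/2}+N^{-1}\big)\le2K(3+9K)\le24K^2.\qquad∎$$

**Lemma 3 (Total Mass).** *For the network (18), under $H(d,K)$, for all $\alpha>0$ and $\eta\in[1/N,1]$,*

$$\sum_ku_k(\alpha)\ge\frac{c_K}{\eta\,[1+\alpha B(\eta)]},\qquad B(\eta)=1+\frac1{N\eta^2}+\sum_{t\ge1}t^{1-d/2}(1-\eta)^t,$$

*where $c_K>0$ depends only on $K$.*

*Proof:* Let $u=u(\alpha)$. It is positive by irreducibility, and $u_\star\ge1/2$. Put $y=\sum_{t\ge0}(1-\eta)^tM^te_\star$, so that $y=(1-\eta)My+e_\star$ and $\sum_ky_k=1/\eta$. For $k\ne\star$, (26) and (8) give

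$$\frac{y_k^2}{u_k}\le(1-\eta)^2\sum_\ell M_{k\ell}\Big(\frac{y_\ell^2}{u_\ell}+\alpha y_\ell^2\Big).$$

Let $Q=\sum_ky_k^2/u_k$. Summing over $k$ yields $Q\le2y_\star^2+(1-\eta)Q+\alpha\|y\|^2$. By Cauchy–Schwarz,

$$\sum_ku_k\ge\frac1{\eta^2Q}\ge\frac1{\eta\,(2y_\star^2+\alpha\|y\|^2)}.$$

By (19) and $\eta\ge1/N$, we have $y_\star\le5K$. Each $M^te_\star$ is a probability vector, so its inner product with $M^{t'}e_\star$ is at most $\|M^{\max(t,t')}\|_{\max}$. Therefore

$$\|y\|^2\le\sum_{t\ge0}(2t+1)(1-\eta)^t\|M^t\|_{\max}\le3KB(\eta).\qquad∎$$

**Lower bound.** By Lemma 2, condition (12) holds. Take $d=5$, $\alpha=3\chi\gamma$ and $\eta=\max\{1/N,\sqrt{\gamma/N}\}$. Then $B(\eta)\le4+1/\gamma$, so $\alpha B(\eta)\le15\chi$. Lemma 3 and (16) complete the proof. ∎

## Appendix E: Proof of Theorem 4

**Lower bounds in (a).** For $d\ge3$, the torus has property $H(d,K)$ with $K$ depending only on $d$. Estimate (19) is the standard bound from the Fourier expansion of $M^t$, and the maximal expected hitting time is $O(n^d)$ [15, Ch. 10]. Take $c_d=1/(48K^2)$, so that (12) holds by Lemma 2.

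The case $d\ge5$ follows from Theorem 3. For $d=3$, take $\eta=N^{-2/3}$ in Lemma 3, which gives $B(\eta)=O(N^{1/3})$. For $d=4$, take $\eta=(N\log N)^{-1/2}$, which gives $B(\eta)=O(\log N)$. With (16), these yield the stated lower bounds.

For the rest of this appendix, $\alpha=\delta^2\gamma/4$ and $u=u(\alpha)$.

**Lemma 4 (The Truth Persists).** *For every $d\ge1$ there is $c_0=c_0(d,\alpha)>0$ such that $\mathbb 1-u\succeq c_0\mathbb 1$ on all sufficiently large tori.*

*Proof:* Choose an integer $p$ with $(1+\alpha/8)\cos(\pi/2p)\ge1$, and let $n>2p$. Let $v$ be an agent at $\ell^\infty$-distance at least $p$ from $\star$. Define

$$h_k=\frac12\prod_{j=1}^d\cos\frac{\pi(k_j-v_j)}{2p}\quad\text{if }\|k-v\|_\infty<p,$$

and $h_k=0$ elsewhere. On the support of $h$, which avoids $\star$, we have $Ph=\cos(\pi/2p)\,h$. Since $h\preceq\mathbb 1/2$, (29) gives $\bar g(h)\succeq(1+\alpha/8)h$. Thus $h\preceq P\bar g(h)$, and (30) gives $1-u_v\ge1/2$.

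Every agent is within $p$ steps of such a $v$. Also, $1-u_k\ge(1-u_\ell)/(4d)$ for neighbors $k,\ell$. We may therefore take $c_0=\frac12(4d)^{-p}$. ∎

**Upper bounds in (a).** Only $d=3,4$ remain. Put $v=g_\alpha(u)$, so that $v\preceq u\preceq2v$, and let $c_1=\alpha c_0$. By (8), (14) and Lemma 4,

$$c_1v^2\preceq u-v\preceq Mv-v+\tfrac12e_\star.\tag{32}$$

Let $D_k$ be the squared Euclidean distance from $k$ to $\star$ on the torus. Choosing a shortest lattice representative of $k-\star$ shows that $MD\preceq D+\mathbb 1$. If $\varphi$ is increasing and concave with $\varphi(0)=1$, it follows that $M\varphi(D)-\varphi(D)\preceq\varphi'(D)$.

Multiply (32) by $\varphi(D_k)$, sum over $k$, and use the symmetry of $M$:

$$c_1\sum_k\varphi(D_k)v_k^2\le\frac12+\sum_k\varphi'(D_k)v_k\le\frac12+\frac{c_1}2\sum_k\varphi(D_k)v_k^2+\frac1{2c_1}\sum_k\frac{\varphi'(D_k)^2}{\varphi(D_k)}.$$

Rearranging and applying Cauchy–Schwarz gives

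$$\Big(\sum_kv_k\Big)^2\le\Big(\frac1{c_1}+\frac1{c_1^2}\sum_k\frac{\varphi'(D_k)^2}{\varphi(D_k)}\Big)\sum_k\frac1{\varphi(D_k)}.$$

For $d=3$, take $\varphi(t)=1+t$. Both sums on the right are $O(n)$, so $\sum_kv_k=O(n)$.

For $d=4$, take $\varphi(t)=\log^2(e+t)$. The first sum is $4\sum_k(e+D_k)^{-2}=O(\log n)$, and the second is $O(N/\log^2n)$. Hence $\sum_kv_k=O(\sqrt{N/\log N})$. In both cases, (15) completes the proof.

**Part (b).** The variables $\boldsymbol\lambda_{k,i}=1-\gamma+\gamma\boldsymbol r_{k,i}$ are now i.i.d., positive, nonconstant and finitely valued, with mean one. Let $\boldsymbol\Lambda_i=\mathrm{diag}(\boldsymbol\lambda_{k,i})$, and let $\boldsymbol o_{k,i}=\boldsymbol x_{k,i}/(1-\boldsymbol x_{k,i})$ be the odds. At each fixed time these odds are bounded, since the priors and likelihoods are positive and each row of $P$ sums to at least $1/2$. By (17) and convexity of the odds,

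$$\boldsymbol o_i\preceq M\boldsymbol\Lambda_i\boldsymbol o_{i-1}+\boldsymbol o_{\star,i}e_\star.\tag{33}$$

Since $\boldsymbol b_i\preceq e_\star/2$, recursion (9) is dominated by the recursion with constant input $e_\star/2$. Inequality (23) and Lemmas 1 and 4 then give

$$\limsup_{i\to\infty}\mathbb E\sqrt{\boldsymbol o_{\star,i}}\le c_0^{-1/2}.$$

Put $\boldsymbol\Pi_{i,t}=(M\boldsymbol\Lambda_i)\cdots(M\boldsymbol\Lambda_{i-t+1})$, with $\boldsymbol\Pi_{i,0}=I$. This matrix is independent of $\boldsymbol o_{i-t}$. By translation invariance, all row and column sums of the matrix with entries $\mathbb E\sqrt{[\boldsymbol\Pi_{i,t}]_{k\ell}}$ have a common value $\pi_t$. When $n>2t$, this value is the same as on $\mathbb Z^d$.

Let $F_i=\sum_k\mathbb E\sqrt{\boldsymbol o_{k,i}}$. Iterating (33) $p$ times and using subadditivity of the square root gives

$$F_i\le\pi_pF_{i-p}+\sum_{t=0}^{p-1}\pi_t\,\mathbb E\sqrt{\boldsymbol o_{\star,i-t}}.$$

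Suppose that $\pi_p<1$ on $\mathbb Z^d$ for some $p$. Since $x\le\sqrt{x/(1-x)}$, we obtain, for all large $n$,

$$J_+\le\limsup_{i\to\infty}F_i\le\frac{\sum_{t<p}\pi_t}{(1-\pi_p)\sqrt{c_0}},$$

which does not depend on $n$. As $\pi_1=\sqrt{2d}\;\mathbb E\sqrt{\boldsymbol\lambda}$, this settles the second case of (b).

For $d\le2$, we use the following published result ([10] for $d=1$; [11, Proposition 1.3 and Theorems 1.4 and 1.6] for $d=1,2$). Attach i.i.d. positive, nonconstant, mean-one weights with bounded logarithm to the sites of $\mathbb N\times\mathbb Z^d$. Let $\boldsymbol Y_p$ be the average, over $p$-step simple random walk paths from the origin, of the product of the weights visited. Then $f=\lim_pp^{-1}\mathbb E\log\boldsymbol Y_p$ exists and is strictly negative.

A row sum of $\boldsymbol\Pi_{i,p}$ has the law of $\boldsymbol Y_p$. Changing all weights at one time changes $\log\boldsymbol Y_p$ by a bounded amount. Azuma's inequality therefore gives $\mathbb P(\boldsymbol Y_p>e^{fp/2})\le e^{-cp}$ for some $c>0$ and all large $p$. Since $\mathbb E\boldsymbol Y_p=1$, two applications of Cauchy–Schwarz give

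$$\pi_p\le(2p+1)^{d/2}\,\mathbb E\sqrt{\boldsymbol Y_p}\le(2p+1)^{d/2}\big(e^{fp/4}+e^{-cp/2}\big).$$

This is less than one for large $p$. ∎

## Appendix F: Proof of Theorem 5

All implied constants here depend only on $d$. Let $G$ be the Green function of simple random walk killed outside the box. For $d\ge3$, standard estimates [16] give

$$G(k,\ell)=O\big((1+\|k-\ell\|)^{2-d}\big),\qquad G(k,0)\asymp(1+\|k\|)^{2-d}\ \text{ for }\|k\|\le n/2,$$

and $\|P^t\|_{\max}=O(t^{-d/2})$. Thus $\kappa=O(1)$, and (12) holds if $c_d$ is small enough.

We have $C\le G$ entrywise. The walk from $k$ reaches the origin before leaving the box with probability $G(k,0)/G(0,0)$. Hence

$$\frac{G(k,0)}{2G(0,0)}\le q_k\le\frac{G(k,0)}2 .$$

For $d\ge5$, it follows that

$$[Cq^2]_k=O\Big(\sum_{\ell\in\mathbb Z^d}(1+\|k-\ell\|)^{2-d}(1+\|\ell\|)^{4-2d}\Big)=O\big((1+\|k\|)^{2-d}\big).$$

To see the last step, split the sum at $\|k-\ell\|=\|k\|/2$. The far terms contribute $O((1+\|k\|)^{2-d})$ because $2d-4>d$, and the near terms contribute $O((1+\|k\|)^{6-2d})$. Thus $[Cq^2]_k=O(q_k)$ for $\|k\|\le n/2$, and Theorem 2 gives the first claim.

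For $d=3,4$, let $\alpha=\delta^2\gamma/4$ and embed the box in a torus of side $2n+3$, with $\star$ at the origin. Iterating (14) from zero shows that the solution in the box is dominated by the solution on the torus. By (31), $\sum_ku_k(\alpha)^2\le2/\alpha$. Therefore

$$\min_{\|k\|\le n/2}\frac{u_k(\alpha)^2}{q_k^2}\le\frac{2/\alpha}{\sum_{\|k\|\le n/2}q_k^2}.$$

The denominator is of order $n$ for $d=3$ and of order $\log n$ for $d=4$. The second claim now follows from (15). ∎
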